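\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cML}{c_{\mathrm{ML}}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the minimax choice of the splitting ratio and the estimator for the split likelihood ratio test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The split likelihood ratio test is valid for every null hypothesis, every splitting ratio and every estimator in its numerator. Existing recommendations for these choices are derived for smooth hypotheses, although the test is meant for irregular ones. We ask which ratio and which estimator guarantee power whatever the singularities of the hypothesis, and we solve this problem with sharp constants as the dimension $d$ grows. With the maximum likelihood estimator, the minimax ratio is the golden section $0.618\ldots$, and the noncentrality must exceed about $11.09\,d$. Maximum likelihood is, however, not the best choice. Moving the estimate \emph{away} from the null hypothesis by $54.9\%$ of its distance, and using the ratio $0.580$, lowers the requirement to about $8.18\,d$. No other estimator and ratio do better, even if both are tailored to the hypothesis. The least favorable hypotheses are built from spherical codes. We also characterize the best ratio for an individual hypothesis through its effective degrees of freedom.
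\end{abstract}

\tableofcontents

\section{Introduction}

At a singular point of a null hypothesis, the limit of the likelihood ratio statistic depends on a tangent cone that may be nonconvex and hard to determine \citep{drton}. The \emph{split likelihood ratio test} (SLRT) of \citet{universal} controls the type I error without any knowledge of this cone. It estimates the parameter on one part of the data and evaluates a likelihood ratio on the other. The user chooses the fraction $m_0$ of the data used for evaluation, and the estimator. Neither choice affects validity, but both affect power.

For confidence sets for a Gaussian mean, \citet{dunn} find the best ratio and show that it tends to $1/2$ in high dimensions. \citet{sd} derive the limit of the statistic under local alternatives for a general tangent cone. They optimize the ratio numerically when the cone is a linear space, obtain ratios of at most $1/2$ in high dimensions, and report that their proposal also works well at a singularity of a factor analysis model. They further argue that the maximum likelihood estimator (MLE) is preferable to inefficient asymptotically linear estimators. \citet{tse} examine the roles of the level and of nuisance parameters, and \citet{shi} obtain the detection boundary in a Gaussian mixture model. Other work gains power by changing the denominator or the calibration of the test \citep{spector,takatsu,pull}. To our knowledge, neither tuning choice has been optimized over hypotheses of arbitrary shape, and no sharp lower bound over all estimators is available for that problem.

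This paper determines the tuning that is best in the worst case over all tangent cones. We work in the limit experiment of \citet{sd}, recalled in Section~\ref{sec:background}. There the noncentrality $\delta$ is the squared distance of the local alternative from the cone, and it is proportional to the sample size. Section~\ref{sec:minimax} first shows that with the MLE the minimax ratio is $1/\varphi$, where $\varphi=(1+\sqrt5)/2$, and that the threshold for power is $\delta=\varphi^5d\approx11.09\,d$. We then consider the \emph{extrapolated MLE}
\begin{equation}\label{eq:extra}
\widetilde\theta^{\,b}_n=\widehat\theta_{n,1}+b\,\big(\widehat\theta_{n,1}-\widehat\theta^{\,0}_{n,1}\big),
\end{equation}
where $\widehat\theta_{n,1}$ and $\widehat\theta^{\,0}_{n,1}$ are the unrestricted and the null-restricted MLE on the estimation sample. Our main result, Corollary~\ref{cor:main}, states that this estimator, with $b$ the positive root of $b^5+2b^4+b^3+2b^2=1$ and with $m_0\approx0.580$, is minimax among all estimators and ratios. Its threshold is $\delta\approx8.18\,d$, which saves $26\%$ of the sample size at the cost of one more model fit. Section~\ref{sec:extensions} treats repeated splitting and individual hypotheses, and Section~\ref{sec:conclusion} discusses the scope of the results.

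\paragraph*{Notation.} For a nonempty closed set $H\subset\R^d$, we write $\|x-H\|$ for the Euclidean distance from $x$ to $H$ and $\Pi x$ for a measurably chosen nearest point. The nearest point is unique for almost every $x$, because each nearest point $z$ gives a supergradient $-2z$ of the concave function $\|x-H\|^2-\|x\|^2$. Cones need not be convex. The first $q$ coordinates of $x$ form the vector $x_{[q]}$. The level $\alpha\in(0,1)$ is fixed, and $t_\alpha=2\log(1/\alpha)$.

\section{Background on the split likelihood ratio test}\label{sec:background}

Consider an i.i.d.\ sample of size $n$ from a dominated model $\{P_\theta:\theta\in\Theta\}$ with $\Theta\subset\R^d$, and a null hypothesis $\Theta_0\subset\Theta$. For $m_0\in(0,1)$ and $m_1=1-m_0$, let $D_0$ consist of $\lfloor m_0n\rfloor$ observations and $D_1$ of the rest, with log-likelihoods $\ell_0$ and $\ell_1$. Given any estimator $\widetilde\theta_n$ based on $D_1$, put
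\[
\Lambda_n=2\Big(\ell_0(\widetilde\theta_n)-\sup_{\theta\in\Theta_0}\ell_0(\theta)\Big).
\]
Under the null hypothesis $\E[e^{\Lambda_n/2}]\le1$, so the SLRT, which rejects if $\Lambda_n>t_\alpha$, has level $\alpha$ for every $n$ \citep{universal}. This applies to the estimator \eqref{eq:extra}, which we replace by $\widehat\theta_{n,1}$ whenever it falls outside $\Theta$.

To study power, fix $\theta_0\in\Theta_0$ in the interior of $\Theta$. We adopt the assumptions of \citet{sd}.
\begin{itemize}
\item[(A1)] At $\theta_0$ the model is differentiable in quadratic mean, with score $\dot\ell_{\theta_0}$ and nonsingular Fisher information. Near $\theta_0$ the log-density is Lipschitz in $\theta$, with a Lipschitz constant in $L^2(P_{\theta_0})$.
\item[(A2)] The restricted and unrestricted MLEs are consistent under $P_{\theta_0}$.
\item[(A3)] The sets $H_n=\sqrt n(\Theta_0-\theta_0)$ converge to a set $H$. That is, every point of $H$ is a limit of points $u_n\in H_n$, and every cluster point of a sequence $u_n\in H_n$ lies in $H$.
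\end{itemize}
The set $H$ is a closed cone, the tangent cone of $\Theta_0$ at $\theta_0$. After a linear change of parameters, which commutes with \eqref{eq:extra}, the Fisher information is $\Id$.

The limit experiment with parameter $h\in\R^d$ consists of
\[
Z_0=h+X/\sqrt{m_0},\qquad Z_1=h+Y/\sqrt{m_1},
\]
with independent $X,Y\sim\mathcal N_d(0,\Id)$. An \emph{estimator} $T$ is a measurable function of $Z_1$ and of independent auxiliary randomness. The corresponding statistic is
\begin{equation}\label{eq:limit}
\Lambda(T)=m_0\big(\|Z_0-H\|^2-\|Z_0-T\|^2\big).
\end{equation}
We write $\delta=\|h-H\|^2$ and $T_b=Z_1+b(Z_1-\Pi Z_1)$, so that $T_0$ is the MLE. The next statement is a routine extension of Theorem~3.1 of \citet{sd}, which is the case $b=0$. For the limit of a restricted MLE, see also \citet{geyer}.

\begin{proposition}[Reduction to the limit experiment]\label{prop:limit}
Assume (A1)--(A3), and let $\widetilde\theta_n$ be $\sqrt n$-consistent under $P_{\theta_0}$. For every subsequence there are a further subsequence and an estimator $T$ such that, for all $h$, the statistic $\Lambda_n$ converges in distribution to $\Lambda(T)$ under $P_{\theta_0+h/\sqrt n}$. For $\widetilde\theta_n=\widetilde\theta_n^{\,b}$ the whole sequence converges, with $T=T_b$.
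\end{proposition}

\begin{proof}
Let $Z_{n,j}$ be $\sqrt n$ times the average of $\dot\ell_{\theta_0}$ over $D_j$. We use two standard consequences of (A1) under $P_{\theta_0}$; see Theorems~7.12 and~16.7 of \citet{vdv} and their proofs. Consistent restricted and unrestricted MLEs are $\sqrt n$-consistent, and uniformly for bounded $u$,
\begin{equation}\label{eq:lan}
2\ell_j(\theta_0+u/\sqrt n)-2\ell_j(\theta_0)=m_j\big(\|Z_{n,j}\|^2-\|Z_{n,j}-u\|^2\big)+o_P(1).
\end{equation}
Pass to a subsequence along which $Z_{n,0}$, $Z_{n,1}$, $\sqrt n(\widetilde\theta_n-\theta_0)$ and the rescaled MLEs converge jointly. Call the first three limits $Z_0,Z_1,T$. Then $Z_0$ is independent of $(Z_1,T)$.

By (A3) and \eqref{eq:lan}, the limit of the restricted MLE on $D_j$ lies in $H$ and is at least as close to $Z_j$ as any point of a countable dense subset of $H$. Hence it equals $\Pi Z_j$ almost surely. In the same way, the unrestricted MLE on $D_1$ has limit $Z_1$. Thus $\Lambda_n$ converges to \eqref{eq:limit}, and $T=T_b$ for the estimator \eqref{eq:extra}.

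Finally, the log-likelihood ratio of $\theta_0+h/\sqrt n$ to $\theta_0$ converges jointly to $\sum_jm_j(\ip{h}{Z_j}-\|h\|^2/2)$. By Le Cam's third lemma, passing to this alternative shifts both $Z_j$ by $h$ and preserves the conditional law of $T$ given $(Z_0,Z_1)$.
\end{proof}

\begin{remark}\label{rem:gauss}
Every closed cone occurs: take the model $\mathcal N_d(\theta,\Id)$ with $\Theta_0=H$ and $\theta_0=0$. In this model, by sufficiency, the statistic has exactly the form \eqref{eq:limit} under $\theta=h/\sqrt n$, for every estimator and every $n$ with $m_0n$ an integer.
\end{remark}

\section{Minimax theory for the SLRT}\label{sec:minimax}

\begin{definition}[Separation constant]
A \emph{rule} assigns a ratio $m_0$ and an estimator $T$ to every dimension $d$ and closed cone $H\subset\R^d$. Its worst-case power at separation $a>0$ is
\[
\pi_d(a)=\inf_H\ \inf_{h:\,\|h-H\|^2\ge ad}P_h\big(\Lambda(T)>t_\alpha\big).
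\]
Its \emph{separation constant} is the infimum of all $a$ such that $\pi_d(a)\to1$ as $d\to\infty$.
\end{definition}

Throughout, put $f(x)=\|x+\sqrt{m_0}\,h-H\|$ and $\varepsilon=\sqrt{m_0}\,(T-h)$. The function $f$ is $1$-Lipschitz, and $\varepsilon$ is independent of $X$. Since $H$ is a cone, $f(0)=\sqrt{m_0\delta}$ and
\begin{equation}\label{eq:rep}
\Lambda(T)=f(X)^2-\|X-\varepsilon\|^2 .
\end{equation}
We use the Gaussian concentration inequality $P(g(X)>\E g(X)+Lt)\le e^{-t^2/2}$ for $L$-Lipschitz $g$ and $t>0$. An event has \emph{overwhelming probability} if it fails with probability at most $e^{-\gamma d}$ for all large $d$. Here $\gamma>0$ and the meaning of ``large'' may depend on fixed constants, but not on $m_0$ or $T$.

\subsection{The maximum likelihood estimator}

A linear hypothesis can be approached from $h$ in only one direction, whereas a nonconvex one can surround $h$. The extreme example is the exterior of a circular cone. For $r>0$ let
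\[
C_r=\big\{(z,s)\in\R^q\times\R:\|z\|\ge r|s|/\sqrt q\big\},\qquad h^\circ=(0,q).
\]
The distance from $(z,s)$ to $C_r$ is $(r|s|/\sqrt q-\|z\|)_+/\sqrt{1+r^2/q}$. So for $H=C_r$, $h=h^\circ$ and any fixed $\eta>0$,
\begin{equation}\label{eq:circ}
\delta=\frac{r^2q}{1+r^2/q},\qquad f(X)\le\sqrt q\,\big(r\sqrt{m_0}-1+\eta\big)_+ ,
\end{equation}
where the inequality holds with overwhelming probability.

\begin{theorem}[Worst-case power with the MLE]\label{thm:mle}
Let $\cML(m_0)=(1+m_1^{-1/2})^2/m_0$.
\begin{enumerate}
\item For every closed cone and every $t>0$, the test based on $T_0$ has power at least $1-2e^{-t^2/2}$ if $\sqrt\delta\ge\sqrt{\cML(m_0)}\,(\sqrt d+t+\sqrt{t_\alpha})$.
\item Let $0<a<a'$. For large $d$ there are $H$ and $h$ with $\delta\ge ad$ such that $\Lambda(T_0)<0$ with overwhelming probability whenever $\cML(m_0)\ge a'$.
\item The function $\cML$ has the unique minimizer $m_0=1/\varphi$, and its minimum is $\varphi^5$.
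\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Lambda(T_0)=f(X)^2-\|W\|^2/m_1$, where $W=\sqrt{m_1}X-\sqrt{m_0}Y$ is standard normal. With probability at least $1-2e^{-t^2/2}$, both $\|X\|$ and $\|W\|$ are at most $\sqrt d+t$. Then $f(X)\ge\sqrt{m_0\delta}-\|X\|>\|W\|/\sqrt{m_1}+\sqrt{t_\alpha}$, which gives the first claim.

For the second claim take $q=d-1$, $H=C_r$ and $h=h^\circ$ with $a<r^2<a'$, and put $\rho=r/\sqrt{a'}<1$. Then $r\sqrt{m_0}\le\rho(1+m_1^{-1/2})$. Hence \eqref{eq:circ} with $\eta=1-\rho$ gives $f(X)\le\rho\sqrt{q/m_1}$, while $\|W\|>\rho\sqrt q$ with overwhelming probability.

Finally, with $s=\sqrt{m_1}$ we have $\cML=(1+s)/(s^2(1-s))$. The derivative in $s$ has the sign of $s^2+s-1$. The minimum is therefore at $s=1/\varphi$, where $m_0=1-s^2=1/\varphi$ and $\cML=\varphi^5$.
\end{proof}

\subsection{The extrapolated estimator}

The SLRT loses power for two reasons. The noise in $D_0$ may carry $Z_0$ toward the hypothesis, and the noise in $D_1$ causes an estimation error. For the circular cone, the MLE suffers both losses in full. But if noise tends to point toward $H$, then a step away from $H$ removes part of the noise from $Z_1$. The following inequality makes this trade-off precise for every closed set.

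\begin{lemma}[Extrapolation inequality]\label{lem:extra}
Let $H$ be nonempty and closed, and let $b>0$ satisfy $\lambda:=b+b^2\le1$. For all $h,\xi\in\R^d$ and $y=h+\xi$,
\[
\|y+b(y-\Pi y)-h\|^2\le\|h+\lambda\xi-H\|^2+(1-b^2)\big((1+b)^2\|\xi\|^2-\|h-H\|^2\big).
\]
Equality holds if $H$ is a single point.
\end{lemma}

\begin{proof}
Put $g=y-\Pi y$ and $\delta=\|h-H\|^2$. We have $\|\xi+bg\|^2+b\|\xi-g\|^2=(1+b)\|\xi\|^2+\lambda\|g\|^2$. Since $\xi-g=\Pi y-h$ has squared norm at least $\delta$,
\[
\|\xi+bg\|^2\le(1+b)\|\xi\|^2+\lambda\|g\|^2-b\delta .
\]
For every $z\in H$,
\[
\|h+\lambda\xi-z\|^2=(1-\lambda)\|h-z\|^2+\lambda\|y-z\|^2-\lambda(1-\lambda)\|\xi\|^2 .
\]
As $0<\lambda\le1$, minimizing over $z$ gives
\[
\lambda\|g\|^2\le\|h+\lambda\xi-H\|^2-(1-\lambda)\delta+\lambda(1-\lambda)\|\xi\|^2 .
\]
Combine the two bounds, using $1-\lambda+b=1-b^2$ and $1+b+\lambda-\lambda^2=(1-b^2)(1+b)^2$. Both bounds are equalities if $H$ is a point.
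\end{proof}

We choose $b$ so that $\lambda$ rescales the noise of $Z_1$ to the size of the noise of $Z_0$. For $m_0\in(0,1)$, let $b(m_0)$ be the smaller of $1/\sqrt2$ and the positive solution of
\begin{equation}\label{eq:b}
b+b^2=\sqrt{m_1/m_0},
\end{equation}
and define
\begin{equation}\label{eq:c}
c(m_0)=\frac1{m_0\,b^2(1-b^2)},\qquad b=b(m_0).
\end{equation}
The function $c$ is continuous. The truncation at $1/\sqrt2$ is active only for $m_0\le0.406\ldots$, where $c(m_0)=4/m_0$, and it matters only for the lower bound. For $m_0\ge1/2$ we have $b(m_0)\le1/\varphi$.

\begin{theorem}[Power with the extrapolated MLE]\label{thm:upper}
Let $m_0\ge1/2$ and $b=b(m_0)$. For every $d$, every closed cone $H$ and every $h$,
\begin{equation}\label{eq:mean}
\E_h[\Lambda(T_b)]\ge\frac1{b^2}\Big(\frac{\delta}{c(m_0)}-d\Big),
\end{equation}
with equality for $H=\{0\}$. Moreover, for $t>0$ the power is at least $1-4e^{-t^2/2}$ if
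\[
\sqrt\delta\ge\sqrt{c(m_0)}\,\big(\sqrt d+6t+\sqrt{t_\alpha}\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:extra} with $\xi=Y/\sqrt{m_1}$, so that $\lambda\xi=Y/\sqrt{m_0}$, and multiply by $m_0$. Since $m_0(1+b)^2/m_1=b^{-2}$, we obtain
\[
\|\varepsilon\|^2\le f(Y)^2+(b^{-2}-1)\|Y\|^2-u^2,\qquad u:=\sqrt{m_0(1-b^2)\delta}=b^{-1}\sqrt{\delta/c(m_0)}.
\]
By \eqref{eq:rep},
\begin{equation}\label{eq:key}
\Lambda(T_b)\ge u^2-\|X\|^2-(b^{-2}-1)\|Y\|^2+\big(f(X)^2-f(Y)^2\big)+2\ip X\varepsilon,
\end{equation}
with equality for $H=\{0\}$. The last two terms have mean zero, whatever the shape of $H$. This proves \eqref{eq:mean}.

Put $s=\sqrt d+t$. With probability at least $1-4e^{-t^2/2}$,
\[
\|X\|\le s,\qquad\|Y\|\le s,\qquad f(Y)-f(X)\le\sqrt2\,t,\qquad\ip X\varepsilon\ge-t\|\varepsilon\|.
\]
On this event $f(X)+f(Y)\le2(\sqrt{m_0\delta}+s)$. Also, $\|Z_1-\Pi Z_1\|\le\sqrt\delta+\|\xi\|$ gives $\|\varepsilon\|\le b\sqrt{m_0\delta}+s/b$. Inserting these bounds in \eqref{eq:key} and using $b\le1/\varphi$ yields
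\begin{align*}
\Lambda(T_b)&\ge u^2-s^2/b^2-(2\sqrt2+2b)\,t\sqrt{m_0\delta}-(2\sqrt2\,b+2)\,ts/b\\
&\ge u^2-s^2/b^2-6tu-4ts/b\\
&=(u-3t)^2-(s/b+2t)^2-5t^2 .
\end{align*}
The assumption on $\delta$ and $1/b>8/5$ imply $u-3t>(s/b+2t)+3t+\sqrt{t_\alpha}$. Hence $\Lambda(T_b)>t_\alpha$.
\end{proof}

\subsection{A lower bound for all estimators}

The circular cone is of no use against arbitrary estimators, because it reveals where the alternative lies. We need so many alternatives that $Z_1$ cannot locate the true one, yet few enough to leave room for null points in the direction of the noise. A random spherical code \citep{shannon} with rate just above the capacity of the channel $h\mapsto Z_1$ achieves both. It is known that such a code is as hard to estimate, in mean square, as a Gaussian vector \citep{merhav}. We need a version with exponentially small probabilities and prove it by the classical change of measure for list decoding.

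Split the statistic \eqref{eq:rep} as $\Lambda(T)=U+2\ip X\varepsilon-\|\varepsilon\|^2$, where
\begin{equation}\label{eq:U}
U=f(X)^2-\|X\|^2=\min_{z\in H}\big(m_0\|z-h\|^2-2\sqrt{m_0}\ip X{z-h}\big).
\end{equation}
The construction depends on two radii $p,R>0$ and an angle $\psi\in(0,\pi/2)$. Put
\[
\Delta=p^2+R^2-2pR\cos\psi=(R-p\cos\psi)^2+p^2\sin^2\psi ,
\]
and let $M(p,R,\psi)$ be the relatively open set of all $m_0\in(0,1]$ with
\begin{equation}\label{eq:M}
m_1p^2\tan^2\psi<1\qquad\text{and}\qquad\sqrt{m_0}\,(R-p\cos\psi)^2<2R\sin\psi .
\end{equation}

\begin{lemma}[Cones from spherical codes]\label{lem:code}
Let $r^2<\Delta$, and let $M\subset M(p,R,\psi)$ be compact. There is $\eta\in(0,1)$ such that, for large $q$, there exist a closed cone $H=-H\subset\R^{q+1}$ and a finite set $A\subset\R^q\times\{q\}$ with the following properties. All $h\in A$ satisfy $\|h-H\|^2\ge r^2q$. If $h$ is uniform on $A$, then for every $m_0\in M\setminus\{1\}$ and every estimator $T$, with overwhelming probability,
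\begin{equation}\label{eq:fail}
U-(1-\eta)\,m_0\|T-h\|^2\le-3\eta q .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta<\psi/2$ be small and positive. The constants in $O(\eta)$ below depend only on $p,R,\psi$.

\emph{The code.} Draw $N=\lceil(\sin\psi)^{-q}\rceil$ independent uniform points $u_1,\dots,u_N$ on the unit sphere of $\R^q$. A cap of angular radius $\omega\le\pi/2$ has probability at most $(\sin\omega)^{q-1}$; to see this, substitute $\sin x=\sin\omega\sin x'$ in $\int_0^\omega\sin^{q-2}x\,dx$. The number
\[
\zeta=N\sin^{q-1}(\psi-\eta)
\]
is exponentially small in $q$. Let $K$ be the compact set of unit vectors whose angle with every $u_j$ is at least $\psi-\eta$. Let $X_i^\perp$ be the component of $X_{[q]}$ orthogonal to $u_i$, and put
\[
w_i=u_i\cos\psi+\frac{X_i^\perp}{\|X_i^\perp\|}\sin\psi .
\]
This vector has angle $\psi$ with $u_i$ and is independent of the other $u_j$, so $P(w_i\notin K)\le\zeta$. Let $I$ be an independent uniform index. By Markov's inequality, with probability at least $1/2$ the code satisfies
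\begin{itemize}
\item[(i)] $P(w_I\notin K\mid u_1,\dots,u_N)\le2\zeta$.
\end{itemize}
A fixed cap of radius $\psi-\eta$ contains $q$ or more code points with probability at most $\zeta^q/q!$. The sphere has a net of angular mesh $\eta$ with at most $(C/\eta)^q$ points, for an absolute constant $C$. A union bound over the net shows that, with probability tending to one,
\begin{itemize}
\item[(ii)] every cap of radius $\psi-2\eta$ contains fewer than $q$ code points.
\end{itemize}
Fix a code of distinct points that satisfies (i) and (ii).

\emph{The hypothesis.} Let $A$ consist of the points $h_i=(p\sqrt q\,u_i,q)$. Let $H$ be the union of the lines through the origin and the points $z(w)=(R\sqrt q\,w,q)$, $w\in K$. The vector $v=h_i-z(w)$ has last coordinate zero. So the squared distance from $h_i$ to the line through $z(w)$ is
\[
\|v\|^2-\frac{\ip v{z(w)}^2}{\|z(w)\|^2}\ge\frac{\|v\|^2}{1+R^2/q}\ge q\,\frac{p^2+R^2-2pR\cos(\psi-\eta)}{1+R^2/q}.
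\]
This is at least $r^2q$ for small $\eta$ and large $q$.

\emph{The fit of the null hypothesis.} Let $h=h_I$. With overwhelming probability, $w_I\in K$, $\|X_I^\perp\|\ge(1-\eta)\sqrt q$ and $|\ip{X_{[q]}}{u_I}|\le\eta\sqrt q$. We have $\|z(w_I)-h\|^2=q\Delta$ and
\[
\ip X{z(w_I)-h}=\sqrt q\,\big(R\sin\psi\,\|X_I^\perp\|+(R\cos\psi-p)\ip{X_{[q]}}{u_I}\big).
\]
Taking $z=z(w_I)$ in \eqref{eq:U} therefore gives
\begin{equation}\label{eq:Ubound}
U/q\le m_0\Delta-2\sqrt{m_0}\,R\sin\psi+O(\eta).
\end{equation}

\emph{The estimation error.} Condition on the auxiliary randomness and on the last coordinate of $Z_1$. Both are independent of $(I,Z)$, where $Z=(Z_1)_{[q]}$. Let $L(Z)$ be the set of indices $i$ with $\|T-h_i\|\le p\sqrt q\sin(\psi-2\eta)$. For $i\in L(Z)$, the vector $T_{[q]}$ is nonzero and has angle at most $\psi-2\eta$ with $u_i$. Hence $|L(Z)|<q$ by (ii).

Let $P_i$ be the law of $Z$ given $I=i$, let $Q=\mathcal N_q(0,(p^2+1/m_1)\Id)$, and put $\kappa=m_1p^2$. At the point $Z=p\sqrt q\,u_i+y/\sqrt{m_1}$,
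\[
\log\frac{dP_i}{dQ}=\frac q2\log(1+\kappa)+\frac{\kappa(q-\|y\|^2)+2\sqrt{\kappa q}\,\ip{u_i}y}{2(1+\kappa)} .
\]
The last term is at most $\eta q$ on the set $G_i$ where $\|y\|^2\ge(1-\eta)q$ and $\ip{u_i}y\le\eta\sqrt q$. This set has overwhelming $P_i$-probability, and
\[
\frac1N\sum_{i=1}^NP_i\big(i\in L(Z),\,Z\in G_i\big)\le\frac{(1+\kappa)^{q/2}e^{\eta q}}N\,\E_Q|L(Z)|
\le q\,\big((1+\kappa)e^{2\eta}\sin^2\psi\big)^{q/2}.
\]
The first inequality in \eqref{eq:M} says that $(1+\kappa)\sin^2\psi<1$. For small $\eta$ the bound is thus exponentially small, uniformly on $M$. So with overwhelming probability,
\[
\|T-h\|^2/q\ge p^2\sin^2\psi-O(\eta).
\]

Together with \eqref{eq:Ubound}, this bounds the left side of \eqref{eq:fail}, divided by $q$, by
\[
\sqrt{m_0}\,\big(\sqrt{m_0}\,(R-p\cos\psi)^2-2R\sin\psi\big)+O(\eta).
\]
By \eqref{eq:M} the first term has a negative maximum on $M$. The claim follows for small $\eta$.
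\end{proof}

\begin{theorem}[Least favorable hypotheses]\label{thm:lower}
Let $0<a<a'$. There is $\gamma>0$ such that, for all large $d$, some finite union $H\subset\R^d$ of lines through the origin has the following property. For every $m_0\in(0,1)$ with $c(m_0)\ge a'$, there is a finite set $A$ of points with $\|h-H\|^2\ge ad$ such that every estimator $T$ satisfies
\[
\frac1{|A|}\sum_{h\in A}P_h\big(\Lambda(T)\ge0\big)\le e^{-\gamma d}.
\]
\end{theorem}

\begin{proof}
Choose $r$ and $m'$ with $a<r^2<a'$ and $4/a'<m'<4/r^2$. We cover the relevant ratios by finitely many constructions and then join them.

\emph{Small ratios.} Let $m_0\le m'$, and take $H^{(0)}=C_r$ and $A^{(0)}=\{h^\circ\}$. By \eqref{eq:circ}, with overwhelming probability,
\[
U/q\le\big(r\sqrt{m'}-1+\eta\big)_+^2-(1-\eta).
\]
Since $r\sqrt{m'}<2$, inequality \eqref{eq:fail} holds for small $\eta$.

\emph{The other ratios.} The set $\overline M=\{m_0\in[m',1):c(m_0)\ge a'\}\cup\{1\}$ is compact. We claim that each of its points lies in some $M(p,R,\psi)$ with $\Delta>r^2$. For $m_0=1$, take $\psi=\pi/4$, $p=2r$ and $R=p\cos\psi$.

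For any other $m_0\in\overline M$ we have $c(m_0)\ge a'>4/m_0$. Thus $b=b(m_0)$ is less than $1/\sqrt2$ and solves \eqref{eq:b}. Define
\[
S=\sin^2\psi=\frac{2b^3}{(1-b)(1+2b)},\qquad p=\frac{\cot\psi}{\sqrt{m_1}},\qquad R=p\cos\psi+\frac{(1+b)\sin\psi}{b\sqrt{m_1}} .
\]
The angle exists because $S<1$ is equivalent to $(2b^2-1)(1+b)<0$. Clearly $m_1p^2\tan^2\psi=1$. By \eqref{eq:b} and the identity $(1+b-2b^2)S=2b^3$,
\[
\sqrt{m_0}\,(R-p\cos\psi)^2=\frac{(1+b)S}{b^3\sqrt{m_1}}=\frac{2(1+S/b)}{\sqrt{m_1}}=2R\sin\psi .
\]
So both conditions in \eqref{eq:M} hold with equality. Furthermore,
\[
\Delta=\frac1{m_1}\Big(\frac{(1+b)^2}{b^2}S+1-S\Big)=\frac{1+b}{m_1(1-b)}=c(m_0)>r^2 .
\]
Multiplying $p$ and $R$ by a common factor slightly below one makes both conditions strict and preserves $\Delta>r^2$. This proves the claim.

By compactness, $\overline M$ is covered by compact sets $M_1,\dots,M_J$, each contained in some $M(p,R,\psi)$ with $\Delta>r^2$. These sets do not depend on $d$. Lemma~\ref{lem:code} provides corresponding pairs $(H^{(j)},A^{(j)})$ in $\R^{q+1}$.

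\emph{Joining the cones.} Put $q=d-J-1$. For $j=0,\dots,J$, embed the $j$th pair in $\R^d$ using the first $q$ coordinates and coordinate $q+1+j$. Let $H'$ be the union of the embedded cones. A point of $A^{(j)}$ has distance at least $q$ from $H^{(i)}$ for $i\ne j$. Its squared distance from $H'$ is therefore at least $ad$ for large $d$.

Given $m_0$, choose the index $j$ that covers it, and let $h$ be uniform on $A=A^{(j)}$. Inequality \eqref{eq:fail} remains valid for $H'$. Indeed, enlarging the cone can only lower \eqref{eq:U}. The added coordinates can only raise $\|T-h\|$, and the added coordinates of $Z_1$ act as auxiliary randomness. Since $X$ is independent of $\varepsilon$, with overwhelming probability
\[
2\ip X\varepsilon\le2\eta\sqrt q\,\|\varepsilon\|\le\eta q+\eta\|\varepsilon\|^2 .
\]
Hence $\Lambda(T)\le-2\eta q$ with overwhelming probability.

Finally, since $H'=-H'$, we have $\|x-H'\|^2=\|x\|^2-\max_v\ip xv^2$, where $v$ ranges over the unit vectors of $H'$. Let $H\subset H'$ be the union of the lines through a finite $\beta$-net of these vectors. Passing to $H$ does not decrease distances, and it increases $\|x-H'\|^2$ by at most $2\beta\|x\|^2$. On the event $\|X\|\le2\sqrt d$, the vectors $x=X+\sqrt{m_0}\,h$ are bounded uniformly in $m_0$ and $h\in\bigcup_jA^{(j)}$. For small enough $\beta$, depending on $d$, the statistic thus grows by at most one and stays negative.
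\end{proof}

The hypothesis in Theorem~\ref{thm:lower} is an algebraic set of dimension one, so a bound on the dimension of the hypothesis does not improve the worst case. By Remark~\ref{rem:gauss}, the theorem holds for all estimators in finite Gaussian samples. By Proposition~\ref{prop:limit}, it holds asymptotically for all $\sqrt n$-consistent estimators in any model that satisfies (A1)--(A3) with this tangent cone.

\subsection{Optimal splitting ratio and estimator}

\begin{corollary}[The minimax SLRT]\label{cor:main}
Let $b_*\approx0.5490$ be the positive root of $b^5+2b^4+b^3+2b^2=1$, and put
\[
m_*=\frac1{1+b_*^2(1+b_*)^2}\approx0.5803,\qquad c_*=\frac1{m_*b_*^2(1-b_*^2)}\approx8.184 .
\]
\begin{enumerate}
\item For $a>c_*$, the rule $(m_*,T_{b_*})$ satisfies $\pi_d(a)\to1$.
\item For $a<c_*$, every rule satisfies $\pi_d(a)\to0$.
\item Among the rules with a fixed ratio $m_0$, the smallest separation constant is at least $c(m_0)$, with equality if $m_0\ge1/2$. In particular, $m_*$ is the only fixed ratio that attains $c_*$.
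\end{enumerate}
\end{corollary}

\begin{proof}
Where the truncation is inactive, \eqref{eq:b} and \eqref{eq:c} give
\[
c=\frac{1+b^2(1+b)^2}{b^2-b^4},\qquad\frac{dc}{db}=\frac{2b\,(b^5+2b^4+b^3+2b^2-1)}{(b^2-b^4)^2}.
\]
On the remaining range, $c(m_0)=4/m_0$ is at least its value at the junction. So $c$ has the unique minimizer $m_*>1/2$. The claims now follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. In the latter, take $a'=c_*$ for the second claim and $a'=c(m_0)$ for the third.
\end{proof}

Table~\ref{tab} evaluates the formulas. Most of the gain over the default test comes from the estimator. With an even split the optimal step is $b=1/\varphi$, and the constant $2\varphi^3\approx8.47$ is within $4\%$ of $c_*$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
Splitting ratio $m_0$ & $0.3$ & $0.4$ & $0.5$ & $m_*$ & $1/\varphi$ & $0.7$\\
\hline
MLE & $16.06$ & $13.12$ & $11.66$ & $11.15$ & $\mathbf{11.09}$ & $11.41$\\
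Best estimator & $\ge13.33$ & $\ge10$ & $8.47$ & $\mathbf{8.18}$ & $8.24$ & $8.81$\\
Step $b(m_0)$ & & & $0.618$ & $0.549$ & $0.518$ & $0.451$\\
\hline
\end{tabular}
\caption{Separation constants over all tangent cones.}\label{tab}
\end{table}

\begin{remark}
The optimality of $T_b$ does not conflict with Remark~3.2 of \citet{sd}, which concerns asymptotically linear estimators. The estimator $T_b$ is nonlinear unless $H$ is a linear space. Nor does it dominate the MLE. For $H=\{0\}$, the mean of $\Lambda(T_0)$ is positive once $\delta>d/m_1$, whereas $T_b$ requires $\delta>c(m_0)d$. One need not choose between the two. The average of $e^{\Lambda_n/2}$ over the minimax test and any preferred SLRT has null expectation at most one. Rejecting when it exceeds $1/\alpha$ is therefore valid, and is at least as powerful as either test at level $\alpha/2$. This combination still has worst-case power tending to one for every $a>c_*$.
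\end{remark}

\section{Extensions to repeated splits and individual hypotheses}\label{sec:extensions}

\subsection{Cross-fitting and subsampling}

Statistics from several splits can be averaged on the likelihood ratio scale \citep{universal,dunn} or on the logarithmic scale \citep{sd}. In both cases the aggregated statistic is at most the largest individual one. For a common ratio, such averaging cannot beat $c_*$ unless the number of splits is exponential in $d$.

\begin{corollary}[Repeated splits]
Let $a<c_*$, and take $\gamma$ and $H$ from Theorem~\ref{thm:lower} with $a'=c_*$. In the model $\mathcal N_d(\theta,\Id)$ with $\Theta_0=H$, consider $B$ splits with a common ratio, chosen independently of the data, each with its own estimator. Any test that rejects only if one of the $B$ statistics is nonnegative has power at most $Be^{-\gamma d}$ at some $\theta$ with $n\|\theta-H\|^2\ge ad$.
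\end{corollary}

\begin{proof}
The set $A$ in Theorem~\ref{thm:lower} depends on the ratio but not on the estimator. Use Remark~\ref{rem:gauss} for each split, take a union bound, and average over $\theta\in A/\sqrt n$.
\end{proof}

\subsection{The best ratio for a given hypothesis}

The golden section also limits the ratios worth using with the MLE when the hypothesis and the alternative are known. Fix $H$ and $h\notin H$, and consider the alternatives $\sqrt\tau\,h$, so that $\tau>0$ is proportional to the sample size. We measure evidence by the mean of the statistic, which is twice the e-power of \citet{ramdaswang}. A pair $(\tau,m_0)$ is \emph{break-even optimal} if it minimizes $\tau$ subject to $\E_{\sqrt\tau h}[\Lambda(T_0)]\ge0$. The effective degrees of freedom of the restricted MLE on $D_0$, in the covariance sense of \citet{efron}, are
\[
\df=\E\big\langle X,\Pi(X+\sqrt{m_0\tau}\,h)\big\rangle .
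\]
For nonconvex sets this number can exceed $d$ \citep{janson}.

\begin{theorem}[Square root law]\label{thm:df}
Let $H\ne\{0\}$ be a closed cone in $\R^d$, and let $h\notin H$. A break-even optimal pair exists, and every such pair satisfies
\[
m_0=\frac{\sqrt{\df}}{\sqrt{\df}+\sqrt d}\le\frac1\varphi .
\]
If $H$ is convex, then $m_0\le1/2$.
\end{theorem}

\begin{proof}
Put $\tau_j=m_j\tau$. By \eqref{eq:U}, the mean of the statistic is $\tau_0\,(F(\tau_0)-d/\tau_1)$, where
\[
F(\tau_0)=\E\min_{z\in H}\big(\|z-h\|^2-2\sigma\ip X{z-h}\big),\qquad\sigma=\tau_0^{-1/2}.
\]
As a function of $\sigma\in\R$, this expectation is concave and even, so $F$ is nondecreasing. It tends to $\|h-H\|^2>0$ as $\tau_0\to\infty$. It tends to $-\infty$ as $\tau_0\to0$, because $H$ contains a ray. The minimum is almost surely attained only at $z=h+v$, where $v=\Pi(h+\sigma X)-h$, and $\|v\|\le\|h-H\|+2\sigma\|X\|$. The envelope theorem and dominated convergence give
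\[
F'(\tau_0)=\tau_0^{-3/2}\,\E\ip Xv=\df/\tau_0^2 .
\]

At an optimum $\tau_1=d/F(\tau_0)$, so we must minimize $\tau_0+d/F(\tau_0)$ over the interval where $F>0$. This function diverges at both ends. A minimizer thus exists, and it satisfies $F^2=d\cdot F'$. With $x=\tau_0/\tau_1$, this equation reads $\df=x^2d$, which is the claimed formula.

Next, $\tau_0\E\|v\|^2=\tau_0F(\tau_0)+2\,\df=(x+2x^2)d$. By the Cauchy--Schwarz inequality,
\[
x^4d^2=\df^2\le d\,\tau_0\E\|v\|^2=(x+2x^2)d^2.
\]
Hence $x(x+1)(x^2-x-1)\le0$, so $x\le\varphi$ and $m_0=x/(1+x)\le1/\varphi$. If $H$ is convex, then $\Pi$ is $1$-Lipschitz. With $\mu=\sqrt{\tau_0}\,h$ we get $\df=\E\ip X{\Pi(X+\mu)-\Pi\mu}\le d$, and so $x\le1$.
\end{proof}

\begin{remark}
For a linear space of dimension $k$ we have $\df=k$, and the ratio is $\sqrt k/(\sqrt k+\sqrt d)$. This special case also follows from the mean of the split chi-square distribution computed by \citet{sd}. It gives a closed form counterpart to their fitted rule $0.52-\exp(-2.7k/d-1.05)$. As $k/d$ approaches $1/6$, $1/2$ and $1$, the formula gives $0.29$, $0.41$ and $0.50$, and the fitted rule gives $0.30$, $0.43$ and $0.50$.
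\end{remark}

\section{Conclusion}\label{sec:conclusion}

Requiring power at arbitrary singularities changes both recommendations that were derived for smooth hypotheses. More than half of the data should be used for evaluation, and the estimate should be moved away from the null hypothesis. The resulting test is valid in finite samples and needs no knowledge of the tangent cone. Its power guarantee in the limit experiment holds in every dimension, and its leading constant cannot be improved by any estimator or ratio.

Our results concern singular hypotheses within a model that is itself regular, and numerators obtained by plugging in an estimate. They do not cover numerators that mix over parameters, averages over different ratios, or recalibrated versions of the test. For $m_0<1/2$ we proved a lower bound that excludes these ratios, but we did not determine the exact constant. The least favorable cones of Theorem~\ref{thm:lower} are artificial, and it would be of interest to know how much extrapolation gains for specific families such as rank constraints.

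\end{document}
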